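# The Transformer PDE Is a Universal Vlasov Equation, up to Three Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Transformer PDE describes how a distribution of tokens moves through a deep stack of self-attention layers. We determine exactly which evolutions it can produce when the weights vary with depth. In dimension $d\ge2$, the flow of a Lipschitz Vlasov equation is a limit of Softmax attention flows, uniformly in time and over all initial data supported in any given ball, if and only if its velocity field obeys three laws. The field must be odd, it must be linear on Dirac masses, and it must respect an exceptional identity between a two-point and a three-point distribution. One head of rank one suffices, with no perceptron, bias, positional encoding or additional coordinate. We also find the complete lists of laws for $\ell^2$ and Sigmoid attention. For sub-Gaussian data, with a fixed number of additional coordinates, the second law becomes linearity on Gaussians and the list is again complete. This is a converse to the Gaussian invariance discovered by Castin, Ablin, Carrillo and Peyré.

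## 1. Introduction

A Transformer [23] processes a cloud of vectors, the tokens, by a long succession of residual layers. Tokens interact only through self-attention, and mathematical studies often keep this block alone. Much is known about the resulting dynamics for particular weights. This work asks which dynamics attention can produce when the weights are free, and which ones no choice of weights can produce.

*The Transformer PDE.* When depth is treated as time and the tokens as a probability measure, an attention-only Transformer becomes the Vlasov equation
$$\partial_t\mu+\operatorname{div}\big(\mu\,\Gamma_t(\mu,\cdot)\big)=0,\tag{1.1}$$
where $\Gamma_t$ is the attention field with weights $Q(t),K(t),V(t)$ [22, 12]. Castin, Ablin, Carrillo and Peyré [7] proved that (1.1) is well-posed for compactly supported data and for several variants of attention. They also found that Softmax attention keeps Gaussian data Gaussian. We call such a constraint, valid for all weights, a conservation law. Since $\Gamma_t$ ranges over a finite-dimensional family, and the same weights act on every input, one could expect many more of them.

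*Expressivity of Transformers.* The universality theorem of [24] relies on multi-layer perceptrons (MLPs) and concerns sequences of fixed length. Furuya, de Hoop and Peyré [10] treat all measures on a compact set, using MLPs and a larger embedding dimension. See [11] for non-compact domains, and [6] for the approximation of mean-field velocity fields by full Transformers. The attention-only constructions of [14, 15] treat finite sequences and use additional structure, such as linear maps acting on the whole sequence, or masks and a bias token. Equation (1.1) has none of these resources, and it has no spare coordinate in which to store a computation.

*Control of attention dynamics.* Geshkovski, Rigollet and Ruiz-Balet [13] steer finitely many measures to prescribed targets using attention, a perceptron and normalization. Agrachev and Letrouit [1] control finitely many point clouds with generic permutation-equivariant layers, and ask about the actual attention fields. Alcalde, Ji and Zuazua [3] study reachability within the Gaussian family when an affine term is added. Here a single control must act correctly on all initial measures and at all times.

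*Lie algebras of vector fields.* As in the control theory of neural ODEs [2, 9], we study the Lie algebra generated by the available fields. The use of shears, and the search for a module inside a Lie algebra, come from Andersén–Lempert theory [4, 16]. Extracting monomials from a non-polynomial activation is the idea of [17]. In our case the activation is the derivative of the cumulant generating function of the input. It depends on the input and changes along the flow, which is the main difficulty.

Our contributions are the following.

- i) We characterize the Vlasov equations whose flows are limits of attention flows, for Softmax, $\ell^2$ and Sigmoid attention. One head of rank one is as expressive as any number of full heads. (Sections 2 and 3)
- ii) We deduce that, after a translation of coordinates, attention alone simulates every Lipschitz Vlasov equation on every compact set of non-Dirac data. We also obtain measure-to-measure interpolation without perceptron or normalization. (Section 3.2)
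- iii) We show that the positive-degree part of the Lie algebra of attention is a module over a large algebra of functions of the measure, and we classify the pairs of measures that this algebra can fail to separate. (Section 4)
- iv) We describe the closure of attention-only Softmax networks on sub-Gaussian data. (Section 5)

### 1.1. Notations

Throughout, $d\ge2$. We write $B_R$ for the closed ball of radius $R$ and $\mathcal P_c$ for the compactly supported probability measures on $\mathbb R^d$. We set
$$\Omega_R=\mathcal P(B_R)\times B_R,\qquad \mathcal S_R=\Big\{\mu:\int e^{|x|^2/R^2}d\mu\le2\Big\},\qquad\mathcal S=\bigcup_R\mathcal S_R .$$
Measures are compared in the Wasserstein distance $W_1$. The sets $\mathcal P(B_R)$ and $\mathcal S_R$ are compact, and all moments are continuous on them.

The letter $X$ denotes a random vector of law $\mu$, with mean $m$ and covariance $\Sigma$. The law of $-X$ is $\check\mu$, and $\mu$ is *symmetric* if $\mu=\check\mu$. The $k$-th cumulant of a real random variable $\xi$ is $\kappa_k(\xi)$. Gaussian measures may be degenerate, so they include Dirac masses. A *field* is a map $(\mu,x)\mapsto b(\mu,x)\in\mathbb R^d$. It is *locally Lipschitz* if it is Lipschitz on every $\Omega_R$.

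## 2. Conservation Laws of Some Variants of Self-Attention

For $z\in\mathbb R^d$, define
$$\rho_z=\tfrac12\delta_{-z}+\tfrac12\delta_z,\qquad \beta_z=\tfrac14\delta_{-\sqrt2z}+\tfrac12\delta_0+\tfrac14\delta_{\sqrt2z}.$$

**Definition 2.1.** We consider the following laws for a field $b$, each required for all values of the arguments.

- **(S)** Sign law: $b(\check\mu,-x)=-b(\mu,x)$.
- **(D)** Dirac law: there is a matrix $M$ such that $b(\delta_z,x)=Mz$.
- **(B)** Binomial law: $b(\beta_z,\sqrt2x)=\sqrt2\,b(\rho_z,x)$.
- **(D₀)** Weak Dirac law: $b(\delta_0,x)=0$.

Let $Q,K\in\mathbb R^{k\times d}$ and $V\in\mathbb R^{d\times d}$.

### 2.1. Softmax Self-Attention

The Softmax field is
$$\Gamma^{(\mathrm{SM})}(\mu,x)=\frac{\int Vy\,e^{Qx\cdot Ky}d\mu(y)}{\int e^{Qx\cdot Ky}d\mu(y)}.$$
It clearly obeys (S) and (D). It also obeys (B): with $\theta=Qx\cdot Kz$,
$$\Gamma^{(\mathrm{SM})}(\beta_z,\sqrt2x)=\frac{e^{2\theta}-e^{-2\theta}}{e^{2\theta}+2+e^{-2\theta}}\sqrt2\,Vz=\sqrt2\tanh(\theta)Vz=\sqrt2\,\Gamma^{(\mathrm{SM})}(\rho_z,x).$$
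Thus the action of a Softmax Transformer on the sequence $(z,-z)$ determines its action on $(\sqrt2z,0,0,-\sqrt2z)$.

### 2.2. $\ell^2$ and Sigmoid Self-Attention

The $\ell^2$ field [18] is obtained by replacing the kernel $e^{Qx\cdot Ky}$ with $e^{-|Qx-Ky|^2}$. It obeys (S) and (D). The Sigmoid field [21] is $\int Vy\,\sigma(Qx\cdot Ky)\,d\mu(y)$, where $\sigma(s)=(1+e^{-s})^{-1}$. It obeys (S) and (D₀).

### 2.3. Multi-Head Self-Attention and Controls

A multi-head field is a finite sum of heads of one variant. The laws are linear, so it obeys the same laws as one head. A *control* is a piecewise constant choice of multi-head field, with finitely many pieces. It has *rank one* if at each time there is a single head, with $Q,K\in\mathbb R^{1\times d}$ and $\operatorname{rk}V\le1$.

## 3. Universality for Compactly Supported Initial Data

A time-dependent field $(b_t)_{0\le t\le T}$ is *admissible* if, on each $[0,T]\times\Omega_R$, it is continuous, Lipschitz in $(\mu,x)$ uniformly in $t$, and bounded by $C(1+R)$ with $C$ independent of $R$. Its flow is defined by
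$$\partial_t\Phi_t^b(\mu,x)=b_t\big(\mu_t,\Phi_t^b(\mu,x)\big),\qquad \mu_t=\Phi_t^b(\mu,\cdot)_\sharp\mu,\qquad\Phi_0^b(\mu,x)=x.$$
The curve $\mu_t$ solves the Vlasov equation with velocity $b$.

We view this system as an ODE in the Banach space $\mathbb B_R=\mathcal C(\Omega_R,\mathbb R^d)$, with vector field
$$\hat b(F)(\mu,x)=b\big(F(\mu,\cdot)_\sharp\mu,\,F(\mu,x)\big).$$
This vector field is Lipschitz on bounded sets and has linear growth. Hence the flow exists and is unique, forward and backward in time, and each $\Phi_t^b(\mu,\cdot)$ is a homeomorphism of $\mathbb R^d$. The same holds for the flow $\Phi^\Gamma$ of a control (see also [7, Theorem 3.1]).

### 3.1. The Classification

**Definition 3.1.** A variant of attention *simulates* an admissible field $b$ if, for all $R,\varepsilon>0$, there is a control $\Gamma$ such that
$$\sup_{0\le t\le T}\ \sup_{(\mu,x)\in\Omega_R}\big|\Phi_t^\Gamma(\mu,x)-\Phi_t^b(\mu,x)\big|\le\varepsilon.\tag{3.1}$$

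The same weights must therefore reproduce the trajectory of every token of every sequence in $B_R$, whatever its length.

**Theorem 3.2.** *Let $d\ge2$ and let $b$ be admissible.*

1. *Softmax attention simulates $b$ if and only if every $b_t$ obeys (S), (D) and (B).*
2. *$\ell^2$ attention simulates $b$ if and only if every $b_t$ obeys (S) and (D).*
3. *Sigmoid attention simulates $b$ if and only if every $b_t$ obeys (S) and (D₀).*

*In each case, controls of rank one suffice.*

By Euler discretization, the approximation can also be achieved with finitely many residual layers.

The proof uses two notions. A function of $(\mu,x)$ is *polynomial* if it is a polynomial in $x$ and in finitely many moments of $\mu$. For polynomial fields $Y,Z$ and a polynomial function $f$, set
$$D_Zf(\mu,x)=\frac{d}{d\varepsilon}\Big|_{0}f\big((\mathrm{Id}+\varepsilon Z(\mu,\cdot))_\sharp\mu,\ x+\varepsilon Z(\mu,x)\big),\qquad[Y,Z]=D_YZ-D_ZY.$$
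Both are polynomial, and $[Y,Z]$ corresponds to the usual bracket of $\hat Y$ and $\hat Z$ on $\mathbb B_R$.

A locally Lipschitz field $b$ is *attainable* if the following holds for each sign $\pm$ and all $R,\eta>0$. For every small enough $h>0$, there is a control of rank one on $[0,h]$ such that, on $\Omega_R$,
$$|\Phi_h^\Gamma-x\mp hb|\le\eta h,\qquad \sup_{t\le h}|\Phi_t^\Gamma-x|\le\eta.\tag{3.2}$$
We denote by $\mathcal A$ the set of attainable fields of the variant under consideration.

**Lemma 3.3.**

1. *$\mathcal A$ is a vector space containing the heads of rank one. It contains every locally Lipschitz field that is, on each $\Omega_R$, a uniform limit of elements of $\mathcal A$.*
2. *If $b$ is admissible and $b_t\in\mathcal A$ for all $t$, then (3.1) can be achieved with controls of rank one.*
3. *If $Y,Z\in\mathcal A$ are polynomial, then $[Y,Z]\in\mathcal A$.*

The proof is in Appendix A.

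*Proof of Theorem 3.2.*

*Step 1: the laws in integrated form.* By uniqueness, the flow of a control satisfies those of the following identities that correspond to the laws of its variant:
$$\begin{aligned}\Phi_t(\check\mu,-x)&=-\Phi_t(\mu,x),&\Phi_t(\delta_z,x)&=x+N_tz,\\ \Phi_t(\beta_z,\sqrt2x)&=\sqrt2\,\Phi_t(\rho_z,x),&\Phi_t(\delta_0,x)&=x,\end{aligned}\tag{3.3}$$
where $N_t$ is a matrix. To check the third identity, note that $\rho_z$ evolves into $\rho_{z_t}$ by (S). The odd map $x\mapsto\sqrt2\,\Phi_t(\rho_z,x/\sqrt2)$ pushes $\beta_z$ to $\beta_{z_t}$, and by (B) it solves the characteristic equation issued from $\beta_z$.

The identities (3.3) pass to pointwise limits. Applying them to $(\Phi_h^\Gamma-x)/h$ also shows that every element of $\mathcal A$ obeys the laws of the variant.

*Step 2: necessity.* If $b$ is simulated, then $\Phi^b$ satisfies the relevant identities in (3.3). Differentiating in $t$ gives the corresponding laws for $b_t$ along the flow. Every pair $(\nu,y)$ is reached at time $t$, as one sees by solving backward, so (S) holds everywhere. The backward flow preserves the family of Dirac masses and, by (S), the family $(\rho_z)$. This gives (B), and (D) with $M=\dot N_t(I+N_t)^{-1}$. The case of (D₀) is immediate.

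*Step 3: sufficiency.* Section 4 constructs, for each variant, a Lie algebra $\mathfrak g\subset\mathcal A$ of polynomial fields that contains the fields $Mm$ for all matrices $M$. If $b_t$ obeys (D), subtract $Mm$ from it. The result vanishes on Dirac masses, which are the only compactly supported Gaussians, and the other laws are unaffected. Propositions 4.5, 4.6 and 4.7 then show that $b_t$ is a uniform limit of elements of $\mathfrak g$ on each $\Omega_R$. We conclude with Lemma 3.3. ∎

### 3.2. Simulation and Interpolation for Generic Data

Apart from (S), the laws concern only measures with at most three atoms. They disappear when the data avoid these measures.

**Corollary 3.4.** *Let $b$ be admissible and let $\mathcal K\subset\mathcal P(B_R)$ be compact and contain no Dirac mass. Let $\mathcal K_t$ be its image under the flow of $b$. Assume one of the following.*

- *(a) Every $b_t$ obeys (S), and $\mathcal K$ contains no $\rho_z$ and no $\beta_z$.*
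- *(b) For every $t$, the set $\mathcal K_t$ is disjoint from its reflection $\{\check\mu:\mu\in\mathcal K_t\}$.*

*Then, for each of the three variants, $\Phi^b$ is a uniform limit on $[0,T]\times\mathcal K\times B_R$ of flows of controls of rank one.*

Case (a) covers every interaction $b=W*\mu$ with $W$ odd and Lipschitz. Condition (b) can always be arranged by translating the coordinates, because the supports remain in a bounded set, which can be moved into an open half-space bounded by a hyperplane through the origin. In particular, after such a translation, one head of rank one reproduces on $\mathcal K$ the whole evolution of a continuous-depth Transformer with many heads and MLPs, in the same dimension.

**Corollary 3.5.** *Let $\mu^1,\dots,\mu^N\in\mathcal P_c$ be non-Dirac measures such that the $2N$ measures $\mu^i,\check\mu^i$ are distinct. Let $F^i\in L^2(\mu^i;\mathbb R^d)$ and $\varepsilon>0$. For each of the three variants, there is a control of rank one such that $\|\Phi_T^\Gamma(\mu^i,\cdot)-F^i\|_{L^2(\mu^i)}\le\varepsilon$ for all $i$.*

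Both corollaries are proved in Appendix A.

## 4. The Lie Algebra Generated by Self-Attention

### 4.1. Multipliers

A polynomial field has *degree* $n$ if it is multiplied by $\lambda^{n+1}$ when $X$ and $x$ are both multiplied by $\lambda$. Degrees add under brackets. The Euler field $E(\mu,x)=x$ satisfies $[E,Z]=nZ$ when $Z$ has degree $n$. For polynomial functions $\varphi,\psi$ of $\mu$ alone,
$$[\varphi Y,\psi Z]=\varphi\psi[Y,Z]+\varphi(D_Y\psi)Z-\psi(D_Z\varphi)Y.\tag{4.1}$$

In this subsection, $C$ denotes either $\Sigma$ or $\mathbb E[XX^\top]$. We let $\mathfrak g$ be a Lie algebra generated by homogeneous polynomial fields of nonnegative degrees, and we assume that it contains $C_{ab}\,x_je_i$ for all indices. Let $\mathfrak g_+$ be the span of its elements of positive degree. The *multipliers* are
$$\mathcal M=\{\varphi\text{ polynomial function of }\mu:\ \varphi\,\mathfrak g_+\subset\mathfrak g_+\}.$$
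The next lemma replaces the MLPs and the additional coordinates that are normally used to form products.

**Lemma 4.1.** *$\mathcal M$ is a unital algebra, stable under $D_Y$ for all $Y\in\mathfrak g$. It contains $(u^\top Cu)^2$ for every $u\in\mathbb R^d$.*

*Proof.* It is clearly a unital algebra. Stability follows from $(D_Y\varphi)Z=[Y,\varphi Z]-\varphi[Y,Z]$ and $[\mathfrak g,\mathfrak g_+]\subset\mathfrak g_+$.

After scaling $u$ and choosing orthonormal coordinates, we may take $u=e_1$. Put $s=C_{11}$, $c=C_{12}$ and $N=x_1e_2$. Then $D_Ns=0$, $D_Nc=s$, $D_Es=2s$ and $D_Ec=2c$. By (4.1),
$$[sN,cE]-[cN,sE]=(s^2E-2csN)+2csN=s^2E.$$
Thus both $sE$ and $s^2E$ belong to $\mathfrak g$. If $Z\in\mathfrak g$ has degree $n>0$, then (4.1) gives
$$\begin{aligned}[sE,Z]&=nsZ-(D_Zs)E,\\ [sE,[sE,Z]]&=n(n+2)s^2Z-2ns(D_Zs)E,\\ [s^2E,Z]&=ns^2Z-2s(D_Zs)E.\end{aligned}$$
Hence $2n\,s^2Z=[sE,[sE,Z]]-n[s^2E,Z]$ belongs to $\mathfrak g_+$. ∎

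For $\mu,\nu\in\mathcal S$, write $\mu\sim\nu$ if $\varphi(\mu)=\varphi(\nu)$ for all $\varphi\in\mathcal M$. The second part of the following lemma is the Stone–Weierstrass theorem for modules [20].

**Lemma 4.2.**

1. *If $\mu\sim\nu$, then $C(\mu)=C(\nu)$. If this matrix is nonzero, then*
$$D_{Z_1}\cdots D_{Z_r}C(\mu)=D_{Z_1}\cdots D_{Z_r}C(\nu)\quad\text{for all }r\ge0\text{ and }Z_i\in\mathfrak g.\tag{4.2}$$
2. *Let $\mathcal K$ be $\mathcal P(B_R)$ or $\mathcal S_R$, and let $b$ be continuous on $\mathcal K\times B_R$. Suppose that for every equivalence class $\mathcal C$ of $\mathcal K$, the field $b$ is a uniform limit of elements of $\mathfrak g_+$ on $\mathcal C\times B_R$. Then it is such a limit on $\mathcal K\times B_R$.*

*Proof.* The function $s=u^\top Cu$ is nonnegative and $s^2\in\mathcal M$, so $s(\mu)=s(\nu)$. By Leibniz's rule, the multiplier $D_{Z_1}\cdots D_{Z_r}(s^2)$ equals $2s\,D_{Z_1}\cdots D_{Z_r}s$ plus products of derivatives of $s$ of lower order. By induction, all these derivatives of $s$ agree at $\mu$ and $\nu$ whenever $s(\mu)>0$. Such vectors $u$ are dense, which proves (4.2).

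The quotient $\mathcal K/{\sim}$ is compact and Hausdorff, and $\mathcal M$ is dense in its continuous functions. For $Z\in\mathfrak g_+$, the classes $\mathcal C$ such that $|Z-b|<\varepsilon$ on $\mathcal C\times B_R$ form an open set, since the complement is the image of a compact set. Choose finitely many $Z_i$ whose open sets cover the quotient, and a subordinate partition of unity $(\chi_i)$. Then $|\sum\chi_iZ_i-b|\le\varepsilon$. It remains to approximate each $\chi_i$ by a multiplier. ∎

We are left with two tasks for each variant: to find the equivalence classes, and to describe the spaces $\mathfrak g_+(\mu)=\{Z(\mu,\cdot):Z\in\mathfrak g_+\}$.

### 4.2. Softmax Self-Attention

Let $\Lambda_u(\theta)=\log\mathbb Ee^{\theta u\cdot X}$. The head with $Q=\varepsilon q^\top$, $K=u^\top$ and $V=vu^\top$ is $\Lambda_u'(\varepsilon\,q\cdot x)\,v$. Its $k$-th derivative at $\varepsilon=0$ is $\kappa_{k+1}(u\cdot X)(q\cdot x)^kv$. This derivative is a limit of finite differences, uniformly on each $\Omega_R$, so it is attainable. Powers of linear forms span the homogeneous polynomials. Hence $\mathcal A$ contains
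$$\kappa_{k+1}(u\cdot X)\,p(x)\,v,\qquad u,v\in\mathbb R^d,\quad p\text{ homogeneous of degree }k\ge0.\tag{4.3}$$
This field has degree $2k$. Let $\mathfrak g$ be the Lie algebra generated by the fields (4.3). It lies in $\mathcal A$ by Lemma 3.3, and Section 4.1 applies with $C=\Sigma$.

**Proposition 4.3.** *If $\mu,\nu\in\mathcal S$ satisfy (4.2), then both are Gaussian, or $\nu\in\{\mu,\check\mu\}$, or $\{\mu,\nu\}=\{\rho_z,\beta_z\}$ for some $z$.*

**Proposition 4.4.** *Let $\mu\in\mathcal S$ be non-Gaussian. If $\mu$ is not symmetric, then $\mathfrak g_+(\mu)$ is dense in $\mathcal C(B_R,\mathbb R^d)$. If $\mu$ is symmetric, it is dense in the odd continuous maps.*

The proofs are in Appendix B.

**Proposition 4.5.** *Let $b$ be a field on $\mathcal P_c\times\mathbb R^d$, continuous on every $\Omega_R$, that obeys (S) and (B) and vanishes when $\mu$ is Gaussian. Then $b$ is a uniform limit of elements of $\mathfrak g_+$ on each $\Omega_R$. The same holds with $\mathcal S$ and $\mathcal S_R\times B_R$ in place of $\mathcal P_c$ and $\Omega_R$.*

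*Proof.* By Lemma 4.2 and Proposition 4.3, a class consists of Gaussians, or is contained in some $\{\mu,\check\mu\}$ with $\mu$ non-Gaussian, or equals $\{\rho_z,\beta_z\}$ with $z\ne0$. In the first case we take $Z=0$. In the other two cases, Proposition 4.4 gives $Z\in\mathfrak g_+$ close to $b$ at $\mu$, respectively at $\rho_z$. The field $Z$ obeys (S) because the generators have even degree, and it obeys (B) because it is attainable. So it is close to $b$ on the whole class, and Lemma 4.2 applies. ∎

### 4.3. $\ell^2$ Self-Attention

As $\varepsilon\to0$, the $\ell^2$ head with $Q=q^\top/(2\varepsilon)$ and $K=\varepsilon u^\top$ converges on each $\Omega_R$ to the Softmax head with weights $q^\top,u^\top$. The fields (4.3) are therefore attainable.

Next take $|u|=1$, $Q=K=\sqrt\varepsilon\,u^\top$ and $V=uu^\top$. With $\xi=u\cdot X$ and $W=2(u\cdot x)\xi-\xi^2$, the head equals $u\,\mathbb E[\xi e^{\varepsilon W}]/\mathbb E[e^{\varepsilon W}]$. Its second derivative at $\varepsilon=0^+$ is the attainable field
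$$Z_u=\mathbb E\big[(\xi-\mathbb E\xi)(W-\mathbb EW)^2\big]\,u,$$
which has degree $4$. Let $\mathfrak g$ be generated by the fields (4.3) and $Z_u$.

**Proposition 4.6.** *Every field that is continuous on each $\Omega_R$, obeys (S) and vanishes on Dirac masses is a uniform limit of elements of $\mathfrak g_+$ on each $\Omega_R$.*

*Proof.* The algebra $\mathfrak g$ contains the Softmax algebra, so Propositions 4.3 and 4.4 remain valid. For symmetric $\mu$, we have $Z_u=-4\operatorname{Var}(\xi^2)(u\cdot x)u$, and so
$$D_{Z_u}(u^\top\Sigma u)=-8\operatorname{Var}(\xi)\operatorname{Var}(\xi^2).$$
If $u\cdot z\ne0$, this vanishes at $\rho_z$ but not at $\beta_z$. Thus $\rho_z\not\sim\beta_z$ for $z\neq0$, and the proof of Proposition 4.5 applies without its third case. ∎

### 4.4. Sigmoid Self-Attention

The Taylor coefficients of $\sigma(s)=\frac12+\frac12\tanh(s/2)$ are nonzero at order $0$ and at every odd order. Differentiating as in Section 4.2 shows that $\mathcal A$ contains
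$$(u\cdot m)\,v\qquad\text{and}\qquad\mathbb E[(u\cdot X)^{k+1}]\,p(x)\,v,\quad p\text{ homogeneous of odd degree }k.$$
Let $\mathfrak g$ be generated by these fields. Section 4.1 applies with $C=\mathbb E[XX^\top]$.

**Proposition 4.7.** *Every field that is continuous on each $\Omega_R$ and obeys (S) and (D₀) is a uniform limit of elements of $\mathfrak g_+$ on each $\Omega_R$.*

*Proof.* The class of $\delta_0$ is $\{\delta_0\}$, and there we take $Z=0$. Let $\mu\ne\delta_0$ and $\nu\sim\mu$. In any orthonormal coordinates, put $\bar a_k=\mathbb EX_1^k$, $H=m_2e_2$, and $Z_k=\bar a_{k+1}x_1^ke_2$ for odd $k$. Then
$$D_{Z_k}C_{12}=\bar a_{k+1}^2,\qquad D_{Z_k}D_{Z_l}D_HC_{22}=4\,\bar a_{k+1}\bar a_{l+1}\bar a_k\bar a_l.$$
By (4.2), the first marginals of $\mu$ and $\nu$ have the same even moments, and the same odd moments up to one common sign. The Laplace transforms therefore satisfy
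$$\big(L_\nu(u)-L_\mu(u)\big)\big(L_\nu(u)-L_\mu(-u)\big)=0\qquad\text{for all }u.$$
By analyticity one factor vanishes identically, so $\nu\in\{\mu,\check\mu\}$.

The generators show that $\mathfrak g_+(\mu)$ contains all odd polynomial maps, which is enough if $\mu$ is symmetric. Otherwise, choose coordinates and an odd $k$ with $\bar a_k(\mu)\neq0$. The field $Y=[Z_k,H]=\bar a_k\bar a_{k+1}e_2$ is a nonzero constant at $\mu$. For $p$ homogeneous of odd degree $l$, the value of $[Y,\bar a_{l+1}pv]$ at $\mu$ is a nonzero multiple of $(\partial_2p)v$ plus a constant multiple of $e_2$. Hence $\mathfrak g_+(\mu)$ also contains all even polynomial maps. We conclude with (S) and Lemma 4.2. ∎

## 5. Gaussians Are the Only Further Obstruction for Sub-Gaussian Data

For unbounded data, (1.1) can blow up in finite time [7], so we use discrete layers. A *Softmax network of width $D$* starts from $F(\mu,x)=(x,0)\in\mathbb R^D$, applies finitely many residual layers $F\mapsto F+\hat\Gamma^{(\mathrm{SM})}(F)$, and ends with a linear map to $\mathbb R^{d'}$.

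By [7, Lemma 4.1],
$$\Gamma^{(\mathrm{SM})}(\mathcal N(\alpha,\Sigma),x)=V(\alpha+\Sigma K^\top Qx).\tag{5.1}$$
For a map $G(\mu,x)$, this suggests the following counterpart of (D).

- **(G)** Gaussian law: for every $\Sigma\succeq0$, the map $(\alpha,x)\mapsto G(\mathcal N(\alpha,\Sigma),x)$ is linear.

**Theorem 5.1.** *Let $G:\mathcal S\times\mathbb R^d\to\mathbb R^{d'}$ be continuous on every $\mathcal S_R\times B_R$. Then $G$ is a uniform limit of Softmax networks on each of these sets if and only if it obeys (S), (G) and (B). Width $d+\max(d',3)$ and one head of rank one per layer suffice.*

The proof is in Appendix C. Thus Gaussians are the only sub-Gaussian inputs on which Softmax networks are confined to affine maps of the token. On any other such input they approximate every continuous map allowed by the sign law.

## 6. Conclusion

We have found all the constraints that Softmax, $\ell^2$ and Sigmoid attention impose on the evolution of compactly supported tokens, up to uniform approximation. Apart from these few laws, the Transformer PDE is as general as an arbitrary Lipschitz Vlasov equation in the same dimension. For sub-Gaussian data, the Gaussian invariance of [7] is the only additional limitation of Softmax networks.

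The results are qualitative: the controls use large, rapidly switching weights, and we give no bound on the depth. We have not treated $d=1$, masked attention or Sinkhorn attention. The last has at least one more law, since a bistochastic kernel forces $\dot m=Vm$ up to normalization.

## Appendix A. Proofs of Section 3

*Proof of Lemma 3.3.*

*Part 1.* A head of rank one is attained by the constant controls with value matrix $\pm V$. Multiplying $V$ by $c>0$ runs a control $c$ times faster, so $\mathcal A$ is stable under scalar multiplication. For $b,b'\in\mathcal A$, run the controls of (3.2) with radius $R+1$ one after the other, at double speed. Since $b'$ is Lipschitz, the final map differs from $x\pm h(b+b')$ by at most $2\eta h+O(h^2)$. Stability under limits is immediate from (3.2).

*Part 2.* First let $b$ be piecewise constant in time with values in $\mathcal A$. We assume only that its flow in $\mathbb B_R$ exists on $[0,T]$, with norm at most $R'-1$. Divide each time interval into steps of length $h_j\le h$, and use on each step the control of (3.2) with radius $R'$. As long as $\|F_j\|\le R'$, the states $F_j\in\mathbb B_R$ at the grid times $t_j$ satisfy
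$$\|F_{j+1}-F_j-h_j\hat b_{t_j}(F_j)\|\le\eta h_j.$$
This is a perturbed Euler scheme. The discrete Grönwall inequality gives $\|F_j-\Phi_{t_j}^b\|\le C(\eta+h)$, where $C$ depends only on $T$ and on the size and Lipschitz constant of $b$ on $\Omega_{R'}$. For small $\eta$ and $h$, the condition $\|F_j\|\le R'$ therefore persists. Between grid times the state moves by at most $\eta$. This proves (3.1).

For a general admissible field, freeze time on a fine partition. The resulting flows converge to $\Phi^b$ by Grönwall's inequality.

*Part 3.* The vector fields $\hat Y,\hat Z$ are continuous polynomial maps on $\mathbb B_R$. Following $Y,Z,-Y,-Z$, each for a time $\sqrt h$, leads from $x$ to $x+h[Y,Z]+O(h^{3/2})$. The path stays within $O(\sqrt h)$ of $x$. By the argument of Part 2, a control of rank one follows this path within $\eta h/2$. We speed it up so that it lasts a time $h$. Exchanging $Y$ and $Z$ gives the opposite sign. ∎

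*Proof of Corollary 3.4.* Let $\mathcal E$ be the set of all $\delta_z,\rho_z,\beta_z$. It is closed and invariant under reflection. The set $\mathcal T=\{(t,\mu):\mu\in\mathcal K_t\}$ is compact.

We claim that $\mathcal T$ avoids $[0,T]\times\mathcal E$. The flow consists of homeomorphisms, so it preserves the masses of atoms, and $\mathcal K_t$ contains no Dirac mass. In case (a), the backward flow also preserves symmetry, and hence $\mathcal E$. In case (b), $\mathcal K_t$ contains no symmetric measure. This proves the claim.

In case (a), set $\tilde b_t=\min\{1,\operatorname{dist}(\mu,\mathcal E)/\eta\}\,b_t$ with $\eta$ small. In case (b), choose a bounded Lipschitz function $\chi$ equal to $1$ on $\mathcal T$, and to $0$ on the reflection of $\mathcal T$ and on $[0,T]\times\mathcal E$. Set
$$\tilde b_t(\mu,x)=\chi(t,\mu)\,b_t(\mu,x)-\chi(t,\check\mu)\,b_t(\check\mu,-x).$$
In both cases $\tilde b$ is admissible, obeys (S) and vanishes on $\mathcal E$, so it obeys all the laws. Its flow coincides with that of $b$ on $\mathcal K$. We apply Theorem 3.2. ∎

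*Proof of Corollary 3.5.* We may assume that each $F^i$ is bounded and continuous. We first recall the standard construction of a smooth, compactly supported, time-dependent vector field whose flow $\phi^i$ satisfies $\|\phi_T^i-F^i\|_{L^2(\mu^i)}\le\varepsilon/3$.

Take a fine cubical grid whose faces are $\mu^i$-null. Slightly smaller closed cubes carry all but an arbitrarily small mass. Contract each of them toward its center. Then move the centers, without collisions, to distinct points near their images under $F^i$, which is possible because $d\ge2$. All the vector fields can be supported in a fixed ball, so the remaining mass contributes arbitrarily little.

Now replace $\phi_t^i$ with $\phi_t^i+tv_i$, for small $v_i$. This is the flow of an admissible field that does not depend on the measure. The transported measures $\mu_t^i$ have means $m_i(t)+tv_i$, with $m_i$ of class $\mathcal C^1$. A coincidence among the $2N$ vectors $\pm(m_i(t)+tv_i)$ at some $t>0$ forces some $v_i+v_j$, or some $v_i-v_j$ with $i\ne j$, to lie on a given $\mathcal C^1$ curve. Since $d\geq2$, almost every choice of the $v_i$ avoids this.

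The graphs of the $2N$ curves $\mu_t^i,\check\mu_t^i$ are then disjoint compact sets. We glue the $N$ fields with Lipschitz cutoffs in $(t,\mu)$ and apply Corollary 3.4(b). ∎

## Appendix B. Proofs of Section 4

Here $\mathfrak g$ is the Softmax algebra. Its set of generators is invariant under orthogonal changes of coordinates, so $(e_1,e_2)$ may be any orthonormal pair. We write $\kappa_k=\kappa_k(X_1)$ and $y=x_1-m_1$. A *list* is a nonempty finite sequence $\mathbf k=(k_1,\dots,k_r)$ of integers $k_i\ge3$. We set $\kappa_{\mathbf k}=\prod\kappa_{k_i}$, and we call $w=\sum(k_i-2)$ its *weight*.

### B.1. Technical Lemmas

**Lemma B.1.** *Let $\mathbf k$ be a list of weight $w$.*

1. *For $0\le j\le w+1$, the field $\kappa_{\mathbf k}\,m_1^j\,y^{w+1-j}e_2$ belongs to $\mathfrak g_+$.*
2. *If the entries of $\mathbf k$ are not all equal, then $\kappa_{\mathbf k}\,p\,e_2\in\mathfrak g_+$ for every homogeneous polynomial $p$ of degree $w+1$.*

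*Proof.* Fields directed along $e_2$ do not change the law of $X_1$. Hence
$$[\kappa_{\mathbf k}\,p\,e_2,\ \kappa_l\,q\,e_2]=\kappa_{\mathbf k}\kappa_l\,(p\,\partial_2q-q\,\partial_2p)\,e_2.\tag{B.1}$$
Taking $q=x_1^{l-2}x_2$ shows by induction that $\kappa_{\mathbf k}x_1^{w+1}e_2\in\mathfrak g_+$. Expand $x_1^{w+1}=(m_1+y)^{w+1}$. The field $\kappa_{\mathbf k}m_1^jy^{w+1-j}e_2$ is an eigenvector of $[m_1e_1,\cdot]$ with eigenvalue $j$. These eigenvalues are distinct and $m_1e_1\in\mathfrak g$, which proves the first claim.

For the second, order the list so that $k_1$ is maximal and $k_2<k_1$, and append the entries one at a time. At each step, the polynomials $p$ already obtained have larger degree than the polynomials $q$ of the new generator. Given a target monomial $P$, factor $x_2P=pq$ with the required degrees, putting as many factors $x_2$ as possible in $p$. Then $p$ has strictly larger degree in $x_2$ than $q$, so $p\,\partial_2q-q\,\partial_2p$ is a nonzero multiple of $P$. We conclude with (B.1). ∎

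The next lemma refines, for sub-Gaussian variables, Marcinkiewicz's theorem [19] that a non-Gaussian law has infinitely many nonzero cumulants.

**Lemma B.2.** *Let $\xi$ be a real, sub-Gaussian, non-Gaussian random variable. Let $I=\{k\ge3:\kappa_k(\xi)\ne0\}$ and $\gamma=\gcd\{k-2:k\in I\}$. Then $\gamma=2$ if $\xi-\mathbb E\xi$ is symmetric, and $\gamma=1$ otherwise. Every large enough multiple of $\gamma$ is the weight of a list with entries in $I$, not all equal.*

*Proof.* The function $L(\theta)=\mathbb Ee^{\theta(\xi-\mathbb E\xi)}$ is entire of order at most $2$. If it had no zero, Hadamard's factorization theorem would make $\xi$ Gaussian. So the meromorphic function $f=L'/L$ has a pole $\theta_0$, and all its residues at poles are positive integers. Near the origin,
$$f(\theta)=\sum_{k\ge2}\kappa_k(\xi)\frac{\theta^{k-1}}{(k-1)!}.$$
Since $f$ is not a polynomial, $I$ is infinite.

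For $\omega=e^{2\pi i/\gamma}$, the expansion gives $f(\omega\theta)=\omega f(\theta)$. The residue at $\omega\theta_0$ is therefore $\omega^2$ times the residue at $\theta_0$. Hence $\omega^2=1$ and $\gamma\le2$. Moreover, $\gamma=2$ exactly when all the odd cumulants of $\xi-\mathbb E\xi$ vanish, that is, when this variable is symmetric.

Finally, the additive semigroup generated by $I-2$ contains all large multiples of $\gamma$. Adding two distinct elements of $I$ to a list gives the last claim. ∎

### B.2. Separation of Measures

For a real random variable, denote its mean by $m$, its cumulants by $\kappa_k$ and its central moments by $a_k$. Consider the quantities
$$a_2,\qquad\kappa_{\mathbf k}\,m^j\,a_{w+2-j}\quad(0\le j\le w),\qquad\kappa_4^2\,m^2\,(a_4-a_2^2),\tag{B.2}$$
where $\mathbf k$ ranges over all lists and $w$ is its weight. They are unchanged when the variable changes sign.

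**Lemma B.3.** *Suppose that the quantities (B.2) agree for two sub-Gaussian variables $\xi,\xi'$. Then both are Gaussian, or $\xi'$ has the law of $\xi$ or of $-\xi$, or their laws are $\rho_z$ and $\beta_z$ in some order, for some $z\in\mathbb R$.*

*Proof.* Primes refer to $\xi'$. Assume that the variables are not both Gaussian, and rescale them so that $a_2=a_2'=1$.

*Step 1: the cumulants differ by a geometric factor.* The list $(k,k)$ gives $\kappa_k^2a_{2k-2}=\kappa_k'^2a'_{2k-2}$. The two variables therefore have the same set $I$ in Lemma B.2, and it is nonempty. For $k\in I$, let $c_k=\kappa_k'/\kappa_k$. For a list in $I$ of even weight $w$,
$$\prod_ic_{k_i}=a_{w+2}/a'_{w+2}.$$
This number is positive and depends only on $w$.

Compare the list made of $2(l-2)$ copies of $k$ with the list made of $2(k-2)$ copies of $l$. We find $|c_k|=\lambda^{k-2}$ for some $\lambda>0$ independent of $k$. Also $c_k>0$ for even $k$, and $c_kc_l>0$ for odd $k,l$. After replacing $\xi'$ with $-\xi'$ if necessary, we obtain
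$$\kappa_k'=\lambda^{k-2}\kappa_k\quad(k\ge2).$$
Taking $j=0$ and $j=w$ in (B.2) now gives, for all large multiples $w$ of $\gamma$,
$$\lambda^wa'_{w+2}=a_{w+2},\qquad(\lambda m')^w=m^w.\tag{B.3}$$

*Step 2: the case $\lambda=1$.* The centered variables have the same law. If $\gamma=1$, then $m'=m$. If $\gamma=2$, then $m'=\pm m$ and the centered law is symmetric. In both cases $\xi'$ has the law of $\xi$ or of $-\xi$.

*Step 3: the case $\lambda\ne1$.* Exchanging the variables if necessary, assume that $\tau=\lambda^2<1$. Put $\zeta=\xi-m$ and $\zeta'=\lambda(\xi'-m')$. By (B.3), $\mathbb E\zeta'^k=\tau\,\mathbb E\zeta^k$ for all large $k$; when $\gamma=2$, the odd moments vanish on both sides. Thus $\mathbb Ee^{i\theta\zeta'}-\tau\,\mathbb Ee^{i\theta\zeta}$ is a polynomial in $\theta$. It is bounded on $\mathbb R$, so it is constant. Consequently, for all $k\ge2$,
$$\mathbb E\zeta'^k=\tau a_k,\qquad\kappa_k(\zeta')=\tau^{k-1}\kappa_k.$$
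The case $k=3$ gives $a_3=0$. The cases $k=4$ and $k=6$ then read
$$\tau a_4-3\tau^2=\tau^3(a_4-3),\qquad\tau a_6-15\tau^2a_4+30\tau^3=\tau^5(a_6-15a_4+30).$$
Solving these equations, we find
$$a_4-1=\frac{2\tau-1}{1+\tau},\qquad a_6-a_4^2=\frac{3\tau^2(1-2\tau)(2-\tau)}{(1+\tau)^2(1+\tau^2)}.$$
Both left-hand sides are nonnegative by the Cauchy–Schwarz inequality. Hence $\tau=1/2$ and $a_4=1$. It follows that $\zeta$ has law $\rho_1$, that $\zeta'$ has law $\frac12\delta_0+\frac12\rho_1$, and that $\xi'-m'$ has law $\beta_1$.

The last quantity in (B.2) equals $0$ for $\xi$ and $m'^2$ for $\xi'$. So $m'=0$, and $m=0$ by (B.3). ∎

*Proof of Proposition 4.3.* If $f$ depends only on $x_1$ and on the law of $X_1$, then
$$D_{fe_2}\Sigma_{12}=\operatorname{Cov}(f(\mu,X),X_1),\qquad D_{fe_2}D_{fe_2}\Sigma_{22}=2\operatorname{Var}f(\mu,X).$$
Apply the first formula to $f=\kappa_{\mathbf k}m_1^jy^{w+1-j}$, and the second to $f=\kappa_4m_1y^2$. By Lemma B.1 and (4.2), the quantities (B.2) agree for the marginals of $\mu$ and $\nu$ in every direction.

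Let $L_\mu,L_\nu$ be the Laplace transforms and let $s=u^\top\Sigma u$. By Lemma B.3, every $u\in\mathbb R^d$ satisfies one of five conditions:

1. $L_\nu(u)=L_\mu(u)$;
2. $L_\nu(u)=L_\mu(-u)$;
3. $L_\mu(u)=e^{u\cdot m(\mu)+s/2}$ and $L_\nu(u)=e^{u\cdot m(\nu)+s/2}$;
4. $L_\mu(u)=\cosh\sqrt s$ and $L_\nu(u)=\cosh^2\sqrt{s/2}$;
5. condition 4 with $\mu$ and $\nu$ exchanged.

Each condition defines the zero set of a real-analytic function of $u$. These five sets cover $\mathbb R^d$, so one condition holds identically. The first three give the desired conclusion.

Under condition 4, $\mu$ is centered and $|u\cdot x|=\sqrt s$ on its support, for every $u$. Thus $xx^\top$ is constant on the support, and $\mu=\rho_z$ for some $z$. Then $L_\nu(u)=\cosh^2(u\cdot z/\sqrt2)$, so $\nu=\beta_z$. Condition 5 is treated in the same way. ∎

### B.3. The Fields Available at a Given Measure

*Proof of Proposition 4.4.* Choose a unit vector $u$ such that $u\cdot X$ is non-Gaussian. If $m\ne0$, require also that $u\cdot m\ne0$. If $m=0$ and $\mu$ is not symmetric, require that $u\cdot X$ not be symmetric. Each requirement holds outside the zero set of a nonzero homogeneous polynomial in $u$. Since $d\ge2$, the vectors orthogonal to such $u$ span $\mathbb R^d$. It therefore suffices to take $u=e_1$ and to study
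$$P=\{p\text{ polynomial}:\ p\,e_2\in\mathfrak g_+(\mu)\}.$$
By Lemmas B.1 and B.2, $P$ contains all homogeneous polynomials of large odd degree. If $\gamma=1$, it contains those of every large degree.

For any $n$, the constants and the homogeneous polynomials of degree at least $n$ span an algebra that separates points. This algebra is dense in $\mathcal C(B_R)$. Taking odd parts settles the case where $\mu$ is symmetric.

If $m=0$ and $\mu$ is not symmetric, then $\gamma=1$, and we only need the constants. For a list in $I$ of odd weight $w$,
$$[\kappa_{\mathbf k}x_1^{w+1}e_2,\ m_2e_2]=\kappa_{\mathbf k}\,\mathbb E[X_1^{w+1}]\,e_2,$$
which is a nonzero constant at $\mu$.

If $m\ne0$, then $m_1\ne0$, and we use
$$[m_1e_i,\ \kappa_{\mathbf k}m_1^j\,p\,e_2]=\kappa_{\mathbf k}m_1^{j+1}(\partial_ip)\,e_2+j\,\mathbf 1_{i=1}\,\kappa_{\mathbf k}m_1^j\,p\,e_2.$$
By induction, $P$ contains all partial derivatives of homogeneous polynomials of large odd degree. So it contains all polynomials. ∎

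## Appendix C. Proofs of Section 5

If a law lies in $\mathcal S_R$, its cumulant generating function $\Lambda$ is convex and satisfies $|\Lambda(\theta)|\le C(1+|\theta|^2)$. Hence $|\nabla\Lambda(\theta)|\le C(1+|\theta|)$. The derivatives of $\Lambda$ of each order are bounded on bounded sets, uniformly over $\mathcal S_R$. Since $\Gamma^{(\mathrm{SM})}=V\nabla\Lambda(K^\top Qx)$, every network is well-defined on $\mathcal S$ and has linear growth in $x$, uniformly over $\mu\in\mathcal S_R$ (see also [8]).

*Proof of Theorem 5.1.*

*Step 1: necessity.* We argue by induction on the layers. The law (S) is clearly preserved. If $F$ obeys (G), it pushes $\mathcal N(\alpha,\Sigma)$ to a Gaussian whose mean is linear in $\alpha$ and whose covariance depends only on $\Sigma$. By (5.1), the next layer preserves (G). If $F$ obeys (S) and (B), it pushes $\rho_z$ and $\beta_z$ to $\rho_{z'}$ and $\beta_{z'}$, where $z'=F(\rho_z,z)$. So the next layer preserves (B). All three laws pass to limits.

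*Step 2: approximation by cumulant circuits.* For a scalar polynomial function $f$, write $\kappa_k(f)$ for the cumulant of $f(\mu,X)$. Let $\mathcal W$ be the smallest vector space that contains $x_1,\dots,x_d$ and is stable under the operations
$$(f,g)\mapsto\kappa_{k+1}(f)\,g^k,\qquad k\ge0.\tag{C.1}$$
If $Z\in\mathcal W^d$, then $D_Z$ preserves $\mathcal W$. Indeed, $D_Zx_i=Z_i$, and $D_Z(\kappa_{k+1}(f)g^k)$ is the coefficient of $\varepsilon$ in the polynomial
$$\kappa_{k+1}(f+\varepsilon D_Zf)\,(g+\varepsilon D_Zg)^k,$$
whose values lie in $\mathcal W$ by induction. Hence the Softmax algebra $\mathfrak g$ is contained in $\mathcal W^d$. The cases $k=0,1$ of (C.1) show that $\mathcal W$ contains the $m_i$ and is stable under multiplication by the entries of $\Sigma$.

By (G), we have $G(\mathcal N(\alpha,\Sigma),x)=M(\Sigma)\alpha+M'(\Sigma)x$, with $M,M'$ continuous. Set
$$G_0(\mu,x)=M(\Sigma(\mu))\,m(\mu)+M'(\Sigma(\mu))\,x.$$
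By the Weierstrass theorem, $G_0$ is a uniform limit of elements of $\mathcal W^{d'}$ on $\mathcal S_R\times B_R$. It obeys (S), and it obeys (B) because $\rho_z$ and $\beta_z$ are centered with the same covariance. Proposition 4.5 applies to each component of $G-G_0$, multiplied by $e_1$. It thus suffices to approximate the elements of $\mathcal W^{d'}$ by networks.

*Step 3: three registers suffice.* This step follows the idea of Ben-Or and Cleve [5]. Write the state as $(x,r_1,\dots,r_n)$, with $n=\max(d',3)$. A *gate* adds $c\,\kappa_{k+1}(\ell)\,\ell'^k$ to a register $r_i$, where $c\in\mathbb R$ and $\ell,\ell'$ are linear forms of the state that do not involve $r_i$.

Every $f\in\mathcal W$ can be written as $\ell_f(x)+f^\circ$, where $\ell_f$ is linear and $f^\circ$ is a linear combination of outputs of (C.1). We claim that a finite sequence of gates adds any multiple of $f^\circ$ to any chosen register and restores the other registers, whatever polynomial functions they contain.

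We argue by induction on the nesting depth of (C.1). It suffices to add a multiple of $\kappa_{k+1}(f)g^k$ to $r_3$, assuming the claim for $f$ and $g$. This function is the coefficient of $a^{k+1}b^k$ in the polynomial
$$\Pi(a,b)=\kappa_{k+1}(r_1+af)\,(r_2+bg)^k.$$
It is therefore a linear combination, with universal coefficients, of finitely many values $\Pi(a,b)$. To add a multiple of one such value, first add $af^\circ$ to $r_1$ and $bg^\circ$ to $r_2$. Then apply to $r_3$ the gate with linear forms $r_1+a\ell_f(x)$ and $r_2+b\ell_g(x)$. Finally, subtract $af^\circ$ and $bg^\circ$ again. This proves the claim. Every element of $\mathcal W^{d'}$ is thus computed by finitely many gates followed by a linear map.

*Step 4: gates are limits of attention layers.* Say that $F_j\to F$ if, for some fixed $N$,
$$\sup_{\mathcal S_R\times\mathbb R^d}\frac{|F_j-F|}{(1+|x|)^N}\to0.$$
Moments are bounded on $\mathcal S_R$, so gates preserve this convergence when $F$ is polynomial. Suppose that the states $F_j$ of some networks converge to a polynomial state $F$, and consider one more gate.

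Fix $j$, and put $f=\ell(F_j)$, $g=\ell'(F_j)$ and $\Lambda(\theta)=\log\mathbb Ee^{\theta f(\mu,X)}$. For $l=0,\dots,k$, one head of rank one adds
$$c\,\varepsilon^{-k}(-1)^{k-l}\binom kl\Lambda'(l\varepsilon g)$$
to $r_i$. These layers change neither $f$ nor $g$. Their total contribution differs from $c\,\kappa_{k+1}(f)g^k$ by at most $C_j\,\varepsilon|g|^{k+1}$. This follows from Taylor's formula when $\varepsilon|g|\le1$, and from the linear growth of $\Lambda'$ when $\varepsilon|g|>1$.

Since $|g|\le C_j'(1+|x|)$, we can choose $\varepsilon=\varepsilon_j$ so that the error is at most $j^{-1}(1+|x|)^{k+1}$. The extended networks then converge to the image of $F$ under the gate. By induction, every finite sequence of gates is a limit of networks, and the convergence is uniform on $\mathcal S_R\times B_R$. ∎
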